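# Optimal Estimation Regret in the Active Perception Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that explores by maximizing information gain must predict the gain of viewpoints it may never visit. He et al. modeled this task as a game. Over $T$ rounds they obtained estimation regret $O(T^{3/4})$, with a constant exponential in the path length. We give an algorithm with estimation regret $O(\sqrt T)$ and optimal polynomial dependence on the other parameters. If the best improvement function has total error $L$, the regret is $O(\sqrt{L\log T}+1)$. The same algorithm loses only $L+O(\log^2T)$ of information gain against a clairvoyant robot, including the cost of all exploration. It knows neither $L$ nor $T$, tolerates an adaptive adversary, and works with approximate planners. Lower bounds determine the trade-off between the two regrets up to absolute constants once $L$ exceeds a polylogarithmic threshold. They also show that any method with estimation regret even $O(T^{3/4})$ must pay the $\log^2T$ term.

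## I. Introduction

The information gained from a viewpoint is known only after the robot has been there. He, Tao, Spasojevic, Kumar and Chaudhari [1] proposed to correct the robot's prior estimates online, using a table called the improvement function. The table has $K=mb$ entries, one for each of $m$ positions along a path and each of $b$ bins of the prior estimate.

Their analysis concerns two quantities. The *estimation regret* $\rho$ compares the errors on all candidate viewpoints, visited or not, with the error $L$ of the best table in hindsight. The *active perception regret* $\varrho$ compares the executed paths with the truly best ones. With $N$ candidates per position, Theorems 4.2–4.4 of [1] state
$$\mathbb E\rho=O(KN^{m+1}T^{3/4}),\qquad \mathbb E\varrho\le 4L+O(KN^{m+1}T^{3/4})+\Delta,$$
where $\Delta$ is the loss due to approximate planning.

The two goals conflict, because estimating the gain of a poor viewpoint requires visiting it. Exploration at a fixed rate $\tau$ gives estimation regret of order $\sqrt{T/\tau}$ and costs order $\tau T$ in gain. Retuning $\tau$ therefore only brings both exponents to $2/3$.

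We obtain the optimal estimation regret while also improving the perception guarantee. For large $T$ and an exact planner, one algorithm achieves the following.

| Quantity | He et al. [1] | This paper |
|---|---|---|
| $\mathbb E\rho$, worst case | $O(KN^{m+1}T^{3/4})$ | $O(Nm\sqrt{KT})$ |
| $\mathbb E\rho$, given $L$ | no refinement | $O\big(\sqrt{mKL(N+\log(\mathrm e+mT/L))}\big)$ plus a term free of $T$ |
| $\mathbb E\varrho$ | $4L+O(KN^{m+1}T^{3/4})$ | $L+O(mK\log^2T)$ |

The first row is optimal among all strategies. The second is optimal among strategies with perception regret $O(L)$. In the third, the coefficient of $L$ is optimal, and so is the second term among strategies with estimation regret $T^{1-\Omega(1)}$.

## II. Related Work

*Prediction with few labels.* The small-loss bound of Cesa-Bianchi, Lugosi and Stoltz [2] gives regret $\sqrt{L/\tau}+1/\tau$, up to logarithms, at query rate $\tau$. Used here, it leaves one of the two guarantees at order $\sqrt T$ or more even when $L=0$. Castro, Hellström and van Erven [3] retain worst-case regret while querying roughly $\sqrt T$ labels under a stochastic gap assumption. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [4] use negative terms in a regret bound to save queries under strongly convex losses. We treat absolute loss with no stochastic assumption.

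*Decisions from estimates.* Trade-offs between reward and estimation error are studied for stochastic bandits in [5], [6]. Log-barrier sampling turns predictions into decisions in contextual bandits [7] and semi-bandits [8], [9]. Those results assume exactly or approximately realizable mean rewards, and they do not bound estimation regret on unplayed actions. Our sampling rule is a weighted, two-sided version of this barrier. We compute it by an ascent method in the style of [8], [10].

*Other tools.* We use the threshold representation of absolute error familiar from scoring rules [11], the be-the-leader argument [12], and the standard change of measure for bandit lower bounds [14]. Our barrier weights grow by reinvesting past savings, an idea inspired by coin betting [13].

## III. Method

### A. Problem Formulation

We use the game of [1], with path length $m=\Delta t$ and $T$ planning rounds. Gains are scaled so that their upper bound $\beta$ equals 1. Round $t$ proceeds as follows.

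1. The adversary, having seen all earlier rounds, chooses a set $V_t$ of candidates, with at most $N\ge2$ at each position, and a family of feasible paths. A path contains one candidate at each position, and every candidate lies on a feasible path. The adversary reveals expected gains $r_t(v)\in[0,1]$ and fixes hidden specific gains $r_t^*(v)\in[0,1]$.
2. The robot announces estimates $f_t(v)$ and executes a possibly random feasible path $P_t$.
3. It observes $r_t^*(v)$ for $v\in P_t$.

Gains add along paths. If the gain of a viewpoint depends on the route to it, each route counts as a separate candidate.

The *cell* $k(v)$ consists of the position of $v$ and the bin of $r_t(v)$. An improvement function is a table $\delta\in\mathbb R^K$, and it predicts $r_t(v)+\delta_{k(v)}$. With discrepancies $z_t(v)=r_t^*(v)-r_t(v)$, define
$$L=\min_\delta\sum_{t}\sum_{v\in V_t}|z_t(v)-\delta_{k(v)}|,\qquad \rho=\sum_t\sum_{v\in V_t}|f_t(v)-r_t^*(v)|-L .$$
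The quantity $L$ is called $\rho'$ in [1]. It is a sum of minima $L_k$ over cells. We write $\bar L=\mathbb EL$ and $\bar L_k=\mathbb EL_k$.

Given nonnegative weights on candidates, the *planner* returns a feasible path with at least $\gamma$ times the maximum weight, for a known $\gamma\in(0,1]$. The ratio is stated for specific gains in [1]. We impose it on the planner's input, since specific gains are hidden during planning. With $P_t^*$ a maximizer of $r_t^*$, define
$$\varrho=\sum_t\big[r_t^*(P_t^*)-r_t^*(P_t)\big],\qquad \Delta=(1-\gamma)\sum_t r_t^*(P_t^*).$$

Logarithms are natural, and $C,c>0$ are absolute constants. We write $\mathbb E_t$ for expectation over the draw of $P_t$, and we drop $t$ when it is clear.

> **Key idea.** Estimating a discrepancy amounts to asking, for each threshold, whether the discrepancy exceeds it. If past answers are lopsided, their majority cannot change soon, and rare checks suffice. If they are balanced, many samples are needed. But then every table has a large error, and a suitably randomized planner loses less than this error. The saving pays for the samples.

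### B. Estimating the specific information gain

The algorithm has a trade-off parameter $\kappa\ge1$, with default $\kappa=1$. Put $\epsilon=2^{-22}$. Each cell runs its own copy of the following procedure.

**Epochs.** Let $n_0$ be the least integer $n\ge3$ with $2048\log n/n\le1/(Nm)$. Then $2048Nm\le n_0\le CNm\log(Nm)$. Set
$$n_j=(8/7)^jn_0,\qquad \phi_j=\frac{2048\log n_j}{n_j}.$$
The $\phi_j$ decrease and are at most $1/(Nm)$.

A cell is in epoch $j$ when the number of its candidates in earlier rounds lies in $[n_{j-1},n_j)$, with $n_{-1}=0$. A round adds at most $N$ candidates, so no epoch is skipped. Epoch 0 contains at most $2n_0$ candidates. Epoch $j\ge1$ contains at most $n_j/4$, and between $7n_j/8$ and $n_j$ candidates precede it. Also $\sum_{i<j}n_i\le7n_j$.

**Importance weights.** During epoch $j$, each candidate $v$ of the cell is visited with a known probability $p_v\ge\tau_j\ge\phi_j$, where $\tau_j$ is set below. For a sum $\xi=\sum_v\xi_v$ over the cell's current candidates, let
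$$\hat\xi=\sum_v\xi_v\mathbf 1\{v\in P_t\}/p_v .$$
Hats on sums over several rounds are defined term by term. A path meets a cell at most once. So if $|\xi_v|\le1$ and the cell has $n$ current candidates,
$$\mathbb E_t\hat\xi=\xi,\qquad|\hat\xi|\le1/\tau_j,\qquad\mathbb E_t\hat\xi^2\le n/\tau_j. \tag{1}$$

**Thresholds.** For each $\theta\in[-1,1]$, the cell keeps a forecast $q\in[0,1]$ of the label $y_v=\mathbf 1\{z(v)>\theta\}$. Its loss is $\ell_v=|q-y_v|$. The robot announces $f(v)=r(v)+\delta_k$, where $\delta_k=-1+\int q\,d\theta$. All integrals are over $[-1,1]$. Since $z(v)=-1+\int y_v\,d\theta$,
$$|f(v)-r^*(v)|\le\int\ell_v\,d\theta. \tag{2}$$

For $\sigma\in\{0,1\}$, let $M_j^\sigma$ be the loss of the constant forecast $\sigma$ on the candidates preceding epoch $j$. A threshold is *passive* in epoch $j\ge1$ if $\min_\sigma\hat M_j^\sigma<n_j/4$. Its forecast is then a minimizing $\sigma$ throughout the epoch. Otherwise it is *active*. All thresholds are active in epoch 0.

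Let $w_j\le2$ be the total length of the active thresholds, and set
$$\tau_j=\min\Big\{\frac1{Nm},\ \phi_j+\frac{\epsilon\kappa w_j}{m}\Big\}. \tag{3}$$
An active threshold starts the epoch at $q=1/2$. After each round it updates
$$q\leftarrow\operatorname{clip}_{[0,1]}(q-\eta_j\hat g),\qquad g=\sum_v(1-2y_v),\qquad\eta_j=\sqrt{\tau_j/(2n_j)}. \tag{4}$$

### C. Selecting viewpoints

Every threshold, active or passive, also has a *stake*
$$x=\frac{G(\phi_j\hat D-\log n_j)}{32\,\phi_jn_j},\qquad G(u)=\log(1+\mathrm e^u), \tag{5}$$
where $D$ is its loss in the earlier rounds of the current epoch. Write $x_v$ for the stake in the cell of $v$, and put
$$a_v=\gamma\int x_v^2\,d\theta,\qquad A=\sum_va_v,\qquad\bar f=\operatorname{clip}_{[0,1]}f .$$

For a distribution $\mu$ on feasible paths, let $\mu_v$ be the probability of visiting $v$. Let $\pi_v(P)=\mu_v$ if $v\in P$, and $\pi_v(P)=1-\mu_v$ otherwise. The robot computes a $\mu$ such that
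$$\gamma\Big[\bar f(P)+\sum_v\frac{a_v}{\pi_v(P)}\Big]\le\mathbb E_\mu\bar f+3A\qquad\text{for every feasible }P. \tag{6}$$
Lemma 4 in the Appendix does this with polynomially many planner calls.

Calling the planner on the indicator of $v$ gives a path $P_v$ through $v$. Let $\tau(v)$ be the current rate (3) in the cell of $v$. These rates sum to at most 1. The robot executes each $P_v$ with probability $\tau(v)$, and with the remaining probability it draws a path from $\mu$.

All stored functions of $\theta$ are step functions with breakpoints at observed discrepancies. A round therefore takes polynomially many arithmetic operations and planner calls.

## IV. Analysis

Fix a cell $k$ and a threshold $\theta$. We use the following notation.

- $E_j$ is the loss of the forecasts before epoch $j$, and $B_j=\min_\sigma M_j^\sigma$. Their values after round $T$ are $E$ and $B$.
- An epoch $j\ge1$ is *bad* if one of $\hat M_j^0,\hat M_j^1,\hat E_j$ differs from its true value by more than $n_j/16$. Otherwise it is *good*.
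- In an active epoch, $R_j$ is the positive part of the regret within that epoch against the better constant in $\{0,1\}$. In a passive epoch, $R_j=0$.

Summing over the epochs that are reached, put
$$Z=\sum_jR_j+\sum_{j\text{ bad}}n_j,\qquad Y=\sum_{j\ge1\text{ active and good}}n_j,\qquad\Omega_k=\mathbb E\int Y\,d\theta .$$
Let $\nu_k$ be the expected number of candidates in the cell.

Some best table entry $\delta$ lies in $[-1,1]$, and $|z-\delta|=\int|\mathbf 1\{z>\theta\}-\mathbf 1\{\delta>\theta\}|\,d\theta$. Hence
$$\int B\,d\theta\le L_k. \tag{7}$$

### A. Bound on the estimation regret

Define
$$\Psi_\kappa(u)=\sqrt{mKu\Big(N+\frac1\kappa\log\Big(\mathrm e+\frac{mT}{u}\Big)\Big)},\qquad\Psi_\kappa(0)=0 .$$

**Theorem 1.** *For every adversary, horizon $T$, planner ratio $\gamma$ and $\kappa\ge1$,*
$$\mathbb E\rho\le C\,\Psi_\kappa(\bar L)+CmKN\sqrt{\log(Nm)} .$$
*In particular, $\mathbb E\rho\le CNm\sqrt{KT}$ whenever $T\ge K\log(Nm)$.*

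*Proof.* By (2), (7) and Lemma 2, cell $k$ contributes at most $\int(E-B)\,d\theta\le\int Z\,d\theta$ to $\rho$. Let $F(u,\nu)=u\log(\mathrm e+\nu/u)$, with $F(0,\nu)=0$. Lemma 3 gives
$$\mathbb E\int Z\,d\theta\le C\sqrt{m\big(N\Omega_k+\kappa^{-1}F(\Omega_k,\nu_k)\big)}+CNm\sqrt{\log(Nm)}. \tag{8}$$

The function $F$ is nondecreasing in both arguments. It is concave and homogeneous of degree one, hence superadditive. Lemma 2 and (7) give $\Omega_k\le43\bar L_k$, and $\sum_k\nu_k\le NmT$. Sum (8) over cells by Cauchy–Schwarz, and use
$$\log(\mathrm e+NmT/\bar L)\le N+\log(\mathrm e+mT/\bar L).$$
This proves the first claim. The second follows because $\Psi_\kappa$ is increasing and $L\le NmT$. ∎

### B. Bound on the active perception regret

Put $H=mK\big(\log^2T+N\log(Nm)\big)$.

**Theorem 2.** *The same algorithm satisfies*
$$\mathbb E\varrho\le\kappa\big(\bar L+CH/\gamma\big)+\mathbb E\Delta .$$

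*Proof.* For one cell and threshold, define the *saving*
$$S=\sum_t\Big(2x\hat\ell-4\sum_vx^2\Big),\qquad\ell=\sum_v\ell_v,$$
where $v$ ranges over the cell's candidates in round $t$. The stake is fixed before $P_t$ is drawn. So Lemma 5 and (1) bound $\mathbb E(\varrho-\Delta)$ by the sum over cells of
$$\mathbb E\int(E-\gamma S)\,d\theta+\gamma m\,\mathbb E\sum_{t}\sum_{v:\,k(v)=k}\tau(v). \tag{9}$$

By Lemma 6 and (7), the first term is at most
$$\bar L_k+\mathbb E\int Z\,d\theta-2\epsilon\gamma\Omega_k+2 .$$
Since $\nu_k\le NT$, we have $F(\Omega_k,\nu_k)\le(\Omega_k+1)\log(\mathrm e+NT)$. Thus (8) and the AM–GM inequality give
$$\mathbb E\int Z\,d\theta\le\epsilon\gamma\Omega_k+C\gamma^{-1}m\big(N+\log(NT)\big)+Cn_0 .$$

In the second term of (9), epoch 0 contributes at most $2n_0$. By (3), epoch $j\ge1$ contributes at most $512m\log n_j+\epsilon\gamma\kappa w_jn_j$, and it is reached only if $n_{j-1}\le NT$. Lemma 1 gives $\mathbb E\sum_{j\ge1}w_jn_j\le\Omega_k+1$. The second term is therefore at most
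$$2n_0+Cm\log^2(NT)+\epsilon\gamma\kappa(\Omega_k+1).$$

The terms containing $\Omega_k$ add up to $(\kappa-1)\epsilon\gamma\Omega_k\le(\kappa-1)\bar L_k$. So (9) is at most $\kappa\bar L_k+C\kappa H/(\gamma K)$. Sum over the $K$ cells. ∎

### C. Lower bounds

These bounds hold for every strategy, even one that knows $T$, has unlimited computation and makes estimates that do not come from a table.

**Theorem 3.** *Let $N,b\ge3$. In (a) and (b), let $\Lambda=\log(\mathrm e+mT/L_0)$ and assume $4mK(N+\Lambda)\le L_0\le NmT$.*

*(a) Some adversary with $L\le L_0$ forces $\mathbb E\rho\ge c\sqrt{mKNL_0}$.*

*(b) Let $\kappa\ge1$. If $\mathbb E\varrho\le2\kappa L_0$ against every adversary with $L\le L_0$, then one such adversary forces $\mathbb E\rho\ge c\,\Psi_\kappa(L_0)$.*

*(c) If $\mathbb E\rho\le\bar\rho$ against every adversary, where $1\le\bar\rho\le cT/b$, then some adversary with $L=0$ forces*
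$$\mathbb E\varrho\ge c\,mK\log^2\frac{T}{b\bar\rho}.$$

*(d) For every $\alpha\in(0,1)$, some adversary has $\bar L\le\alpha T$ and forces $\mathbb E\varrho\ge(1-\alpha)\alpha T$.*

The proof is in the Appendix.

**Remark.** Let $\gamma=1$ and $CH\le L_0\le NmT$. By Theorem 2, our algorithm meets the hypothesis of (b). The additive term in Theorem 1 is at most $C\Psi_\kappa(L_0)$ in this range. Hence the best estimation regret under the perception budget $2\kappa L_0$ is $\Theta(\Psi_\kappa(L_0))$, for every $\kappa\ge1$.

Taking $\kappa=\Lambda$ matches (a), so the logarithm in $\Psi_1$ is the price of choosing good paths. Part (c) with $\bar\rho=O(T^{3/4})$ shows that the estimation guarantee of [1] already forces a $\log^2T$ term. Part (d) shows that the coefficient of $L$ cannot be below 1. In particular, the linear term in [1] cannot be removed without changing the model or the benchmark.

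## V. Conclusion

The optimal estimation regret in the active perception game is of order $Nm\sqrt{KT}$, and it can be attained with perception regret $L+O(\log^2T)$. When the improvement function fits well, the estimation regret falls to order $\sqrt{L\log T}+1$.

The results are theoretical and hold in expectation. The absolute constants are large, and we have not tested the algorithm on a robot. We do not claim that the additive terms are optimal in $N$ or $\gamma$. Extending the trade-off from tables to richer function classes remains open.

## Appendix

**Lemma 1.** *For fixed $\theta$ and $j\ge1$, epoch $j$ is reached and bad with probability at most $6/n_j^2$. Hence the expected length of the set of thresholds for which it is bad is at most $12/n_j^2$, and $\mathbb E\sum_{j\ge1}w_jn_j\le\Omega_k+1$.*

*Proof.* We use Freedman's inequality [15]. If martingale differences are bounded in absolute value by $R$, and their conditional variances sum to at most $V$, then their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V+2Ra/3))$.

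For each of the three counts, sum $\hat\xi-\xi$ over the rounds in epochs before $j$. Both $\hat\xi$ and $\xi$ lie in $[0,1/\phi_j]$, and at most $n_j$ candidates are involved. By (1) we may take $R=1/\phi_j$ and $V=n_j/\phi_j$. With $a=n_j/16$, the probability is at most $2\exp(-\phi_jn_j/1024)=2/n_j^2$.

Take a union bound and integrate over $\theta$. The last claim uses $\sum_{j\ge1}12/n_j\le1$. ∎

**Lemma 2.** *For every epoch $i$ that is reached,*
$$E-E_i\le B-B_i+Z .$$
*In particular, $E\le B+Z$. A good active epoch $j\ge1$ has $B_j\ge3n_j/16$, and $Y\le43B$.*

*Proof.* For the last epoch reached, let the index $j+1$ refer to values after round $T$. Let $\sigma_j$ minimize $M_{j+1}^\sigma$. Its loss during epoch $j$ is
$$M_{j+1}^{\sigma_j}-M_j^{\sigma_j}\le B_{j+1}-B_j .$$
So an active epoch has loss at most $B_{j+1}-B_j+R_j$.

In a good passive epoch with forecast $\sigma$,
$$M_{j+1}^\sigma\le\tfrac5{16}n_j+\tfrac14n_j=\tfrac78n_j-\tfrac5{16}n_j\le M_{j+1}^{1-\sigma}.$$
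We may therefore take $\sigma_j=\sigma$, and the loss is at most $B_{j+1}-B_j$. A bad passive epoch has loss at most $n_j$, and $B_{j+1}\ge B_j$. Summing over $j\ge i$ proves the first claim.

In a good active epoch, both true counts are at least $n_j/4-n_j/16$. If $j$ is the last such epoch, then $Y\le8n_j\le(128/3)B$. ∎

**Lemma 3.** *Inequality (8) holds.*

*Proof.* Condition on the start of an epoch $j$ in which $\theta$ is active, and put $V=2n_j/\tau_j$. The regret in one round against $\sigma\in\{0,1\}$ is $g(q-\sigma)$. Projected gradient descent on $[0,1]$, started at $1/2$, satisfies [16]
$$\sum\hat g(q-\sigma)\le\frac1{8\eta_j}+\frac{\eta_j}2\sum\hat g^2 .$$
Consequently,
$$R_j\le\frac1{8\eta_j}+\frac{\eta_j}2\sum\hat g^2+\Big|\sum(g-\hat g)\big(q-\tfrac12\big)\Big|+\frac12\Big|\sum(g-\hat g)\Big|.$$
By (1), $\mathbb E\sum\hat g^2\le V$. By orthogonality of martingale differences, each of the last two terms has mean at most $\sqrt V/2$. Since $\eta_j=V^{-1/2}$, the conditional mean of $R_j$ is at most $3\sqrt{n_j/\tau_j}$.

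Integrate over the active thresholds and use $1/\tau_j\le Nm+m/(\epsilon\kappa w_j)$. Setting $w_j=0$ for epochs not reached, we get
$$\mathbb E\int R_j\,d\theta\le C\,\mathbb E\Big[w_j\sqrt{Nmn_j}+\sqrt{mw_jn_j/\kappa}\Big]. \tag{10}$$
For $j=0$ this is at most $C\sqrt{Nmn_0}\le CNm\sqrt{\log(Nm)}$.

For $j\ge1$, split $w_j$ into its good and bad parts. By Lemma 1 and Jensen's inequality, the bad parts contribute at most $C$ to the sum of (10). The term $\sum_{j\text{ bad}}n_j$ in $Z$ also contributes at most $C$.

Let $\omega_j\le2$ be the mean of the good part, so that $\sum_{j\ge1}\omega_jn_j=\Omega_k$. Let $\psi_j$ be the probability of reaching epoch $j$. Markov's inequality gives $\psi_j\le\min\{1,\nu_k/n_{j-1}\}$. By Cauchy–Schwarz, the square root of the good part has mean at most $\sqrt{\omega_j\psi_j}$. It remains to bound
$$\sqrt{Nm}\sum_j\omega_j\sqrt{n_j}+\sqrt{m/\kappa}\sum_j\sqrt{\omega_jn_j\psi_j}.$$

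Both sums vanish if $\Omega_k=0$. Otherwise, the terms with $n_j\le\Omega_k$ contribute at most $C\sqrt{\Omega_k}$ to each sum, by geometric growth. The remaining terms satisfy $\sum\omega_j\sqrt{n_j}\le\sqrt{\Omega_k}$ and
$$\sum\sqrt{\omega_jn_j\psi_j}\le\Big(\Omega_k\sum_{n_j>\Omega_k}\psi_j\Big)^{1/2}\le C\sqrt{\Omega_k\log(\mathrm e+\nu_k/\Omega_k)} .$$
This proves (8). ∎

**Lemma 4.** *In round $t$, a distribution satisfying (6) can be found with $\operatorname{poly}(N,m,t,1/\gamma)$ planner calls.*

*Proof.* For each $v$, list the set $\{v\}$ and, if it is nonempty, the set of other candidates at the same position. Give each of these sets $W$ the weight $a_W=a_v$. Let $\mu(W)$ be the probability that a path drawn from $\mu$ meets $W$. Define
$$\Phi(\mu)=\mathbb E_\mu\bar f+\sum_Wa_W\log\mu(W),\qquad u(v)=\bar f(v)+\sum_{W\ni v}\frac{a_W}{\mu(W)}.$$
The weights $u$ are nonnegative, $u(P)$ equals the bracket in (6), and $\mathbb E_\mu u\le\mathbb E_\mu\bar f+2A$.

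Start from the uniform mixture of the paths $P_v$. Call the planner on $u$ to obtain $P'$, and put $d=u(P')-\mathbb E_\mu u$. If $d\le A$, the planner's guarantee gives (6), and we stop.

Otherwise replace $\mu$ by $(1-h)\mu+h\mathbf 1_{P'}$, for an $h\le1/2$ chosen below. Put $s_W=\mathbf 1\{P'\text{ meets }W\}/\mu(W)-1$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, the potential increases by at least $hd-h^2\sum_Wa_Ws_W^2$.

Let $a_{\min}=\min_va_v$. Since $u(P')\le d+m+2A$ and $d>A\ge a_{\min}$,
$$\sum_Wa_Ws_W^2\le\frac{u(P')^2}{a_{\min}}+2A\le\Gamma d^2,\qquad\Gamma=\frac{(4+m/A)^2}{a_{\min}}.$$
The choice $h=1/(2\Gamma d)\le1/2$ increases $\Phi$ by at least $1/(4\Gamma)$.

Initially $\Phi\ge-2A\log(Nm)$, and always $\Phi\le m$. So there are at most $4\Gamma(m+2A\log(Nm))$ steps. Finally, (5) gives $c/(n_j\log n_j)\le x\le t+1$, and $n_j\le2\max\{n_0,Nt\}$. The number of steps is therefore polynomial. ∎

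**Lemma 5.** *In every round,*
$$\gamma r^*(P^*)-\mathbb E_tr^*(P_t)\le\sum_v\int\big(\ell_v-2\gamma x_v\ell_v+4\gamma x_v^2\big)\,d\theta+\gamma m\sum_v\tau(v).$$

*Proof.* Write $\pi_v=\pi_v(P^*)$. We have
$$\gamma r^*(P^*)-\mathbb E_\mu r^*=\gamma\bar f(P^*)-\mathbb E_\mu\bar f+\sum_v\big(\gamma\mathbf 1\{v\in P^*\}-\mu_v\big)\big(r^*(v)-\bar f(v)\big).$$
The absolute value of the coefficient of $v$ is $1-\pi_v$ for $v\notin P^*$, and $|\gamma-\pi_v|$ for $v\in P^*$. Both are at most $1-\min\{\pi_v,\gamma\}$. Clipping does not increase error, so (2) and (6) bound the right side by
$$\sum_v\int\Big(\ell_v+3\gamma x_v^2-\min\{\pi_v,\gamma\}\ell_v-\frac{\gamma^2x_v^2}{\pi_v}\Big)d\theta .$$

For $\ell\in[0,1]$, $x\ge0$ and $\pi>0$,
$$\min\{\pi,\gamma\}\ell+\gamma^2x^2/\pi\ge\gamma(2x\ell-x^2).$$
If $\pi\le\gamma$, the left side is at least $2\gamma x\sqrt\ell\ge2\gamma x\ell$. If $\pi>\gamma$, it is at least $\gamma\ell\ge\gamma\ell^2\ge\gamma(2x\ell-x^2)$.

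This gives the integral term of the lemma for a path drawn from $\mu$. Its integrand is at least $\ell_v-\gamma\ell_v^2/4\ge0$, so it remains an upper bound after weighting by the probability of using $\mu$. Each path $P_v$ contributes at most $\gamma m\,\tau(v)$. ∎

**Lemma 6.** *For every cell, threshold and realization,*
$$E-\gamma S\le B+Z+1-2\epsilon\gamma Y .$$

*Proof.* We first bound the saving in one epoch. The function $G$ satisfies $0\le G'\le\min\{1,G\}$. For $h\in[0,1]$, this gives $G(u+h)-G(u)\le h$ and $G(u+h)\le\mathrm eG(u)$. Hence
$$G(u+h)^2-G(u)^2\le4hG(u).$$
Apply this with $h=\phi_j\hat\ell\le1$. By (5), one round increases $x^2$ by at most $x\hat\ell/(8n_j)$.

Let $x_{\rm in}$ and $x_{\rm out}$ be the values of (5) at the start of epoch $j$ and after its last update. The stake is nondecreasing within the epoch, which has at most $2n_j$ candidates. So the epoch's contribution $S_j$ to $S$ satisfies
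$$S_j\ge16n_j(x_{\rm out}^2-x_{\rm in}^2)-8n_jx_{\rm out}^2 .$$
Let $D_j$ be the loss in the epoch. From $u_+\le G(u)\le\mathrm e^u$ we get $x_{\rm in}\le1/(32n_j)$ and $x_{\rm out}\ge(\hat D_j-n_j/2048)_+/(32n_j)$. Therefore
$$S_j\ge\frac{(\hat D_j-n_j/2048)_+^2}{128n_j}-\frac1{n_j}. \tag{11}$$
In particular $S\ge-1$. Together with Lemma 2, this proves the claim if $Y=0$.

Otherwise let $j\ge1$ be the last good active epoch. Then $Y\le8n_j$ and $B_j\ge3n_j/16$. There are two cases.

If $E_j\le5n_j/32$, Lemma 2 with $i=j$ gives $E\le B+Z-n_j/32$.

If $E_j>5n_j/32$, then $\sum_{i<j}\hat D_i=\hat E_j\ge3n_j/32$, because epoch $j$ is good. Sum (11), using Cauchy–Schwarz on the epochs $i<j$ and $\sum_{i<j}n_i\le7n_j$:
$$S\ge\frac{(3n_j/32-7n_j/2048)^2}{128\cdot7n_j}-1\ge2^{-18}n_j-1 .$$

In both cases $E-\gamma S\le B+Z+1-2^{-18}\gamma n_j$. Finally, $2^{-18}n_j\ge2\epsilon Y$. ∎

**A family of adversaries.** Each position has three kinds of candidates:

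- one *rich* candidate in bin 1, with gain 1;
- one *base* candidate in bin 2, with gain 0;
- $d\le N-2$ *detours* in a bin $i\ge3$, with a common gain in $[0,1/2]$.

The feasible paths are the rich path, the base path, and the base path with one candidate replaced by a detour. Each bin $i\ge3$ is used during its own phase of consecutive rounds. Any remaining rounds are *idle* and offer only the rich path.

The expected gain $r$ is a fixed point of each bin, so a table amounts to one guess of the gain per cell. Rich and base cells contribute nothing to $L$ and a nonnegative amount to $\rho$. A detour reveals the gain of only one detour cell and costs at least $m/2$. If $Q$ counts the rounds in which the robot takes a detour, then
$$\varrho\ge mQ/2. \tag{12}$$

**Lemma 7.** *Let $h,J\ge1$ be integers with $(b-2)h\sum_{j=1}^J4^j\le T$, and put $X=m(b-2)J$. There are adversaries in this family, indexed by $\alpha\in(0,1/4]$, that have $L\le dhX$ and $(b-2)h\sum_{j=1}^J4^j$ non-idle rounds. If a strategy has $\mathbb EQ\le X\bar q$ against all of them, with $\bar q\ge1$, then one of them forces*
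$$\mathbb E\rho\ge c\,dhX/\sqrt{\bar q}.$$

*Proof.* Divide each phase into stages $j=1,\dots,J$ of $4^jh$ rounds. Call a pair consisting of a detour cell and a stage a *block*. There are $X$ blocks, and each receives an independent uniform sign $\sigma\in\{\pm1\}$.

A block in stage $j$ has an interval $I_j$ of length $w=4^{-j}$, with $I_1=[0,1/4]$. In each of its rounds, the gain is independently the right endpoint with probability $1/2+\sigma\alpha$, and the left endpoint otherwise. The interval $I_{j+1}$ is the outermost quarter of $I_j$ on the favored side.

For each cell, compare with a point $u\in I_{J+1}$. Its total loss in a block is at most $d\cdot4^jh\cdot w=dh$, so $L\le dhX$.

Let $o$ be the midpoint of $I_j$. Given the signs and the past, an estimate $f\in I_j$ has expected loss $w/2-2\alpha\sigma(f-o)$. We may assume $f\in I_j$, since clipping only lowers the loss. The comparator has $\sigma(u-o)\ge w/4$.

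Fix a block and condition on all other signs. Let $\mathrm{TV}$ be the total variation distance between the laws of the robot's history through the end of this stage under $\sigma=+1$ and $\sigma=-1$. Then $\mathbb E[\sigma(f-o)]\le w\,\mathrm{TV}/2$. So the block contributes expected regret at least $dh\alpha(1/2-\mathrm{TV})$.

The two laws differ only through observed gains of this block. Each such observation has Kullback–Leibler divergence at most $16\alpha^2$, in either direction. Apply the chain rule and Pinsker's inequality in both directions, and average. This gives $\mathrm{TV}^2\le8\alpha^2\,\mathbb EQ_{\rm block}$, where $Q_{\rm block}$ counts the visits to the block.

Averaging over the other signs and summing by Jensen's inequality,
$$\mathbb E\rho\ge dhX\alpha\Big(\frac12-\alpha\sqrt{8\,\mathbb EQ/X}\Big).$$
Take $\alpha=(128\bar q)^{-1/2}$. ∎

**Proof of Theorem 3.**

*(a)* Apply Lemma 7 with $d=N-2$, $J=1$ and $h=\lfloor L_0/(4NK)\rfloor\ge m$. There are $4h(b-2)\le T$ non-idle rounds, and $L\le L_0$. Since $Q\le4h(b-2)$, we may take $\bar q=4h/m$. Then
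$$\mathbb E\rho\ge cNK\sqrt{mh}\ge c\sqrt{mKNL_0}.$$

*(b)* If $mT/L_0<16$, then $\Lambda\le3\le N$ and (a) suffices. Otherwise take
$$d=1,\qquad J=\lfloor\log_4(mT/L_0)\rfloor-1,\qquad h=\lfloor L_0/X\rfloor .$$
Then $c\Lambda\le J\le\Lambda$, $L_0\ge mX$ and $L\le L_0$. The number of non-idle rounds is at most $(L_0/m)4^{J+1}\le T$.

By (12) and the hypothesis, we may take $\bar q=4\kappa L_0/(mX)\ge1$. Lemma 7 gives
$$\mathbb E\rho\ge c\sqrt{mXL_0/\kappa}\ge c\sqrt{mKL_0\Lambda/\kappa}.$$
The larger of this bound and the bound in (a) is at least $c\Psi_\kappa(L_0)$.

*(c)* Take $d=1$ and phases of $h=\lfloor T/(b-2)\rfloor$ rounds. The *null* adversary gives every detour gain 0, so $L=0$.

Fix a detour cell, number the rounds of its phase from 1, and fix an integer $n\le h/8$. Let $\mathcal Q$ be the set of rounds in $(n,8n]$ in which the robot visits this cell under the null. Put $\bar q=\mathbb E|\mathcal Q|$.

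The *alternative* adversary changes this cell's gain in the rounds $(n,8n]$. It is independently $1/2$ with probability $3/4$, and 0 otherwise. Let $\zeta$ be the earlier of round $8n$ and the first round in which the robot observes the gain $1/2$. All rounds after $\zeta$ are idle.

Run both games with the same random seed for the robot. Its estimates agree through round $\zeta$. Let $\Sigma$ be the sum of the cell's gains through round $\zeta$ under the alternative. The best constant has loss at most $\min\{\Sigma,\zeta/2-\Sigma\}$. The robot has loss at least $\Sigma-\sum|f_t|\ge\Sigma-\rho_{\rm null}$. The other cells contribute nothing to $L$, so
$$\rho_{\rm alt}+\rho_{\rm null}\ge(2\Sigma-\zeta/2)_+ .$$

Given the seed, all gains drawn in $\mathcal Q$ are zero with probability $4^{-|\mathcal Q|}$. On this event $\zeta=8n$, and the conditional mean of $2\Sigma-\zeta/2$ is
$$\tfrac34(7n-|\mathcal Q|)-4n,$$
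which is at least $n/2$ when $|\mathcal Q|\le n$.

By Markov's inequality, $|\mathcal Q|\le2\bar q$ with probability at least $1/2$. If $\bar q\le n/2$, it follows that $2\bar\rho\ge\frac12\cdot16^{-\bar q}\cdot\frac n2$. Hence
$$\bar q\ge\log_{16}\frac n{8\bar\rho}.$$
This also holds when $\bar q>n/2$, because $\bar\rho\ge1$.

Let $n$ range over the powers of 8 between $\sqrt{h\bar\rho}$ and $h/8$. The windows $(n,8n]$ are disjoint. Since $h/\bar\rho$ exceeds a large constant, there are at least $c\log(h/\bar\rho)$ windows, and each has at least $c\log(h/\bar\rho)$ expected visits under the null. Sum over the $m(b-2)$ detour cells and apply (12).

*(d)* Offer two paths that differ only at the first position, where their candidates lie in different bins. One of these has gain $\alpha$, and the other has an independent Bernoulli$(\alpha)$ gain in each round. All other gains are zero.

Guessing $\alpha$ and 0 in the two cells shows that $\bar L\le\alpha T$. Every strategy gains $\alpha$ per round in expectation, while the better path gains $\alpha+(1-\alpha)\alpha$. ∎
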